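# Totally Positive Hyper Inverse Wishart Distribution for Arbitrary Graphs: a Finite Formula at Odd Shape and its Application to Exact Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Conjugate analysis of non-decomposable Gaussian graphical models is obstructed by the normalizing constant of the prior. We obtain a finite formula for this constant, on every graph and for every admissible scale matrix, when the partial correlations are restricted to be non-negative and the shape $\delta=2k+1$ is odd. The off-diagonal concentrations then follow a finite mixture of products of gamma distributions, indexed by the sums of $k$ forests of the graph. For $\delta=1$ the constant is a product over vertices and edges. For $\delta=3$ and identity scale it is $(2\pi)^{p/2}$ times the number of forests, where $p$ is the number of variables. Triangular completion gives a direct sampler at every odd shape. With $\delta=1$ and an even sample size $n$, exact model averaging over all subgraphs of a graph of treewidth $t$, under independent prior edge probabilities, takes $p\,n^{O(t^2)}$ operations. Without sign restrictions, the formula gives the usual constant up to a relative error exponentially small in $\delta$, provided that the fitted partial correlations on the edges are positive.

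*Key words:* Bessel polynomial, Cholesky decomposition, conjugate distribution, M-matrix, model averaging, non-decomposable graph, normalizing constant, spanning forest, total positivity

## 1. Introduction

For a decomposable graph, the hyper inverse Wishart distribution of Dawid & Lauritzen (1993) has an explicit normalizing constant and can be sampled directly. Roverato (2002) extended the distribution to all graphs. He introduced triangular completion to handle its support, but had to evaluate the constant by simulation.

Much subsequent work addresses this difficulty. Atay-Kayis & Massam (2005) gave another Monte Carlo method, Uhler *et al.* (2018) obtained infinite series, and Mohammadi *et al.* (2023) approximated ratios of constants. Wong *et al.* (2025) disproved the simple dependence on the scale matrix suggested by Roverato's simulations. Gehrmann & Tjelmeland (2026) avoid the constant by changing the prior.

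We keep the conjugate form and the arbitrary graph, and restrict the signs of the partial correlations. A Gaussian distribution is totally positive of order two when all its partial correlations are non-negative (Karlin & Rinott, 1983). These models, also called attractive, have a well-developed likelihood theory (Slawski & Hein, 2015; Lauritzen *et al.*, 2019). Our main result, theorem 1, describes their conjugate distribution at odd shape as an explicit finite mixture. The same coefficients serve all graphs on a given vertex set. This makes it possible to sum exactly over a family of graphs, decomposable or not, as Meilă & Jaakkola (2006) did for trees.

The closest earlier work concerns integration over the diagonal of a matrix whose other entries are fixed. At $\delta=1$ this integral was evaluated by Sabot *et al.* (2017) in the study of reinforced random walks; see also Letac & Wesołowski (2020). At other odd shapes it is, in different coordinates, the partition function of a hyperbolic sigma model. Bauerschmidt *et al.* (2021), building on Caracciolo *et al.* (2004), identified the case $\delta=3$ with the generating function of forests. Crawford (2021) showed that the higher partition functions are polynomials, increasing in each variable.

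We reprove what we need of these facts. We then show that the polynomials have non-negative coefficients, determine their support, and give a recursion without subtractions. To our knowledge these results and their statistical consequences are new.

Notation is given in section 2, and the distribution is introduced in section 3. Section 4 contains the finite formula, and section 5 deals with computation and sampling. Structural learning is considered in section 6. Two proofs are deferred to the appendix.

## 2. Notation

### 2.1. Multigraphs and splitting

Let $G=(V,E)$ be a simple undirected graph with $|V|=p$. A *multigraph* $m$ on $V$ assigns a non-negative integer $m_e$ to each unordered pair $e$ of distinct vertices. We write $\deg_m(i)$ for the degree of $i$, $m!=\prod_e m_e!$ and $w^m=\prod_e w_e^{m_e}$.

A forest is an acyclic set of pairs, and isolated vertices count among its trees. A *$k$-forest* is a multigraph of the form $F_1+\dots+F_k$ with every $F_j$ a forest. The set of $k$-forests supported on $E$ is $\mathcal F_k(G)$.

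Regard parallel edges as distinguishable. A *splitting* $\sigma$ of $m$ at $v$ is a possibly empty set of disjoint pairs of edges $\{va,vb\}$, with $a\ne b$ in each pair. The multigraph $m^\sigma$ on $V\setminus v$ is obtained by replacing each such pair by an edge $ab$, and then deleting $v$ with its remaining edges.

To eliminate a vertex from a graph is to join all its neighbours and remove it. An ordering has *width* at most $t$ if each vertex has at most $t$ neighbours when eliminated. The smallest width is the treewidth.

### 2.2. Triangular completion with given off-diagonal entries

For non-negative weights $w$ on all pairs, let $K(b,w)$ be the symmetric matrix with diagonal $b$ and off-diagonal entries $-w_{ij}$. Fix $v\in V$ and put

$$x=b_v,\qquad u=(w_{vj})_{j\ne v},\qquad s=\sum_{j\ne v}u_j .$$

We call $x$ the *pivot* and $s$ the *row sum*. Let $w'$ be the restriction of $w$ to $V\setminus v$. The Schur complement $K'$ of $x$ has weights $w'_{ij}+u_iu_j/x$, which we abbreviate to $w'+uu^{\mathrm T}/x$. These are again non-negative. The matrix $K$ is positive definite if and only if $x>0$ and $K'$ is positive definite, and

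$$|K|=x|K'|,\qquad \mathbf 1^{\mathrm T}K\mathbf 1=\frac{(x-s)^2}{x}+\mathbf 1^{\mathrm T}K'\mathbf 1. \tag{1}$$

Repeating this step maps $\{b:K(b,w)\succ0\}$ bijectively, with unit Jacobian, onto the set $(0,\infty)^p$ of pivots. The successive rows $(x^{1/2},-x^{-1/2}u)$ form the Cholesky factor $\Phi$ in $K=\Phi^{\mathrm T}\Phi$. This is the triangular completion of Roverato (2002), except that we prescribe every off-diagonal entry of $K$, not only its zeros.

For real $\alpha$ define

$$g_\alpha(x,s)=(2\pi)^{-1/2}x^{\alpha-1/2}\exp\Big\{-\frac{(x-s)^2}{2x}\Big\},\qquad y_\alpha(s)=\int_0^\infty g_\alpha(x,s)\,dx .$$

Here $s>0$, and $s=0$ is allowed if $\alpha>-1/2$. The ratio $g_\alpha/y_\alpha$ is a generalized inverse Gaussian density. In terms of the Bessel function $\mathsf K$, we have $y_\alpha(s)=(2/\pi)^{1/2}e^ss^{\alpha+1/2}\mathsf K_{\alpha+1/2}(s)$. Standard formulae (Olver *et al.*, 2010, ch. 10) give, for integers $l\ge0$,

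$$y_l(s)=\sum_{i=0}^l\frac{(2l-i)!}{i!\,(l-i)!\,2^{l-i}}\,s^i,\qquad y_{-l-1}(s)=s^{-2l-1}y_l(s). \tag{2}$$

In particular $y_0=1$ and $y_1(s)=1+s$. For $\alpha>-1/2$ they also give

$$y_\alpha(s)=\frac1{\Gamma(\alpha+1)}\int_0^\infty e^{-\tau}\tau^\alpha(s+\tau/2)^\alpha\,d\tau. \tag{3}$$

## 3. Totally positive hyper inverse Wishart distribution

Let $M^+(G)$ be the set of positive definite matrices $K=\{\kappa_{ij}\}$ with $\kappa_{ij}=0$ for distinct non-adjacent $i,j$. Let $M^{\rm tp}(G)$ be the subset on which $\kappa_{ij}\le0$ for all $ij\in E$. The standard conjugate density for the totally positive model is

$$I_G(\delta,D)^{-1}|K|^{(\delta-2)/2}\exp\{-\tfrac12\operatorname{tr}(KD)\},\qquad K\in M^{\rm tp}(G), \tag{4}$$

with respect to Lebesgue measure on the free entries. We call the induced law of $K^{-1}$ the *totally positive hyper inverse Wishart distribution*. For positive definite $D$ it is Roverato's distribution conditioned on total positivity.

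When the diagonal of $D=\{d_{ij}\}$ is positive, put, for $e=ij$,

$$r_e=\frac{d_{ij}}{(d_{ii}d_{jj})^{1/2}},\qquad \lambda_e=(d_{ii}d_{jj})^{1/2}-d_{ij},$$

and, if $r_e<1$, put $z_e=1/(1-r_e)$. Write $\delta=2\alpha+1$ and define

$$Z_\alpha(w)=(2\pi)^{-p/2}\int_{K(b,w)\succ0}|K(b,w)|^{\alpha-1/2}\exp\{-\tfrac12\mathbf 1^{\mathrm T}K(b,w)\mathbf 1\}\,db. \tag{5}$$

A superscript indicates the vertex set when needed, and $Z_\alpha^\emptyset=1$.

**Lemma 1**

*Let $\delta>0$. In the notation of section 2.2,*

$$Z^V_\alpha(w)=\int_0^\infty g_\alpha(x,s)\,Z_\alpha^{V\setminus v}(w'+uu^{\mathrm T}/x)\,dx. \tag{6}$$

*For positive $\theta_1,\dots,\theta_p$, with $w^\theta_{ij}=\theta_i\theta_jw_{ij}$,*

$$\int_{K(b,w)\succ0}|K(b,w)|^{\alpha-1/2}e^{-\sum_i\theta_i^2b_i/2}\,db=(2\pi)^{p/2}\Big(\prod_i\theta_i^{-\delta}\Big)e^{-\sum_ew_e^\theta}Z_\alpha(w^\theta). \tag{7}$$

*If the diagonal of $D$ is positive then, with $w$ zero outside $E$,*

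$$I_G(\delta,D)=(2\pi)^{p/2}\prod_id_{ii}^{-\{\delta+\deg_G(i)\}/2}\int_{(0,\infty)^E}Z_\alpha(w)\,e^{-\sum_e(1-r_e)w_e}\,dw. \tag{8}$$

*Proof.* Equation (6) follows from (1) and Tonelli's theorem. For (7) substitute $\Theta K\Theta$ for $K$, where $\Theta=\operatorname{diag}(\theta)$. For (8) make the same substitution with $\theta_i=d_{ii}^{1/2}$, now including the off-diagonal variables. ∎

Thus, with $\theta_i=d_{ii}^{1/2}$, the weights of $\Theta K\Theta$ have density proportional to the integrand in (8). Given the weights, its diagonal has density proportional to the integrand in (5).

Since $y_0=1$, induction in (6) gives $Z_0=1$, which is the identity of Sabot *et al.* (2017). At other shapes the same argument gives inequalities, and these determine the hyperparameter space.

**Proposition 1**

*The constant $I_G(\delta,D)$ is finite if and only if $\delta>0$, $d_{ii}>0$ for all $i$, and $r_e<1$ for all $e\in E$. In that case, let $I_e$ and $I_i$ be the constants for a single edge and a single vertex, with the corresponding submatrices of $D$. Then*

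$$I_G(\delta,D)\le\frac{\prod_{e\in E}I_e}{\prod_{i\in V}I_i^{\deg_G(i)-1}}\qquad\text{for }\delta\ge1, \tag{9}$$

*and the reverse inequality holds for $\delta\le1$.*

*Proof.* Integrating one diagonal entry with all other entries fixed gives a multiple of $\int_0^\infty x^{\delta/2-1}e^{-d_{ii}x/2}dx$. Hence $\delta>0$ and $d_{ii}>0$ are necessary, and we assume them from now on.

Apply (6) to all vertices outside a pair $e$. This gives

$$Z_\alpha(w)=\int y_\alpha(w_e+h)\,\nu(dh),$$

where the measure $\nu$ on $[0,\infty)$ does not depend on $w_e$.

For $\alpha\ge0$, formula (3) shows that $y_\alpha$ is non-decreasing. It is also log-concave, because marginals of log-concave functions are log-concave (Prékopa, 1973). Therefore

$$y_\alpha(h)\le y_\alpha(w_e+h)\le y_\alpha(h)\,y_\alpha(w_e)/y_\alpha(0).$$

Setting the weights to zero one at a time, we obtain

$$y_\alpha(0)^p\le Z_\alpha(w)\le y_\alpha(0)^p\prod_e\frac{y_\alpha(w_e)}{y_\alpha(0)}. \tag{10}$$

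For $-1/2<\alpha\le0$, formula (3) is a mixture of non-increasing log-convex functions, and both inequalities in (10) are reversed.

As $s\to\infty$, $y_\alpha(s)\sim s^\alpha$. Hence either bound in (10) gives a finite integral in (8) exactly when all $r_e<1$. Substituting the product bound in (8) gives (9) and its reverse. ∎

We call $D$ *admissible* if it satisfies the conditions of proposition 1.

## 4. The distribution at odd shape

**Theorem 1**

*Let $\delta=2k+1$, where $k\ge0$ is an integer. There are integers $\mu_k(m)$, indexed by the multigraphs on $V$, with the following properties.*

(i) *$\mu_k(m)>0$ if $m$ is a $k$-forest, and $\mu_k(m)=0$ otherwise.*

(ii) *For every graph $G$ on $V$ and every admissible $D$,*

$$I_G(\delta,D)=(2\pi)^{p/2}\prod_{i\in V}d_{ii}^{-\delta/2}\prod_{e\in E}\lambda_e^{-1}\sum_{m\in\mathcal F_k(G)}\mu_k(m)\,z^m. \tag{11}$$

(iii) *Under (4), the variables $-\kappa_e$, $e\in E$, have the following joint law. Choose $m\in\mathcal F_k(G)$ with probability proportional to $\mu_k(m)z^m$. Given $m$, the variables are independent gamma, with shapes $m_e+1$ and rates $\lambda_e$.*

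(iv) *On the empty vertex set $\mu_k=1$. If $v$ has degree $q\le2k$ in $m$, then*

$$\mu_k(m)=\sum_{\sigma:\,|\sigma|\ge q-k}\frac{(2k-q)!}{(k-q+|\sigma|)!\;2^{\,k-q+|\sigma|}}\;\mu_k(m^\sigma), \tag{12}$$

*where the sum is over splittings of $m$ at $v$.*

A $k$-forest has at most $k(p-1)$ edges, so it always has a vertex of degree at most $2k$. Hence (i) and (iv) determine all the coefficients.

The proof uses two lemmas. The first is a form of the forest identity of Caracciolo *et al.* (2004); see also Bauerschmidt *et al.* (2021, th. 2.1). Let $\mathcal D$ be the differential operator obtained from the polynomial $|K(b,w)|$ by replacing each $b_i$ by $-\partial/\partial\theta_i$, followed by evaluation at $\theta=\mathbf 1$.

**Lemma 2**

*For all real $\eta_1,\dots,\eta_p$,*

$$\mathcal D\Big[\prod_i\theta_i^{-1-\eta_i}\,e^{-\sum_e(w_e^\theta-w_e)}\Big]=\sum_Fw^F\prod_{T\in F}\Big(1+\sum_{i\in T}\eta_i\Big),$$

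*where $F$ runs over the forests on $V$ and $T$ over the trees of $F$.*

*Proof.* See appendix A.

The second is a splitting property known from the inductive construction of unions of forests (see Frank & Szegő, 2003). We include a proof.

**Lemma 3**

*If $v$ has degree $q\le2k$ in a $k$-forest $m$, there is a splitting $\sigma$ at $v$ such that $|\sigma|\ge q-k$ and $m^\sigma$ is a $k$-forest.*

*Proof.* Write $m=F_1+\dots+F_k$. We first arrange that $v$ has degree at most two in every forest.

Suppose that its degree in $F_l$ is at least three. Then its degree in some $F_h$ is at most one. Choose an edge $vb\in F_l$ such that the component $B$ of $F_l-v$ containing $b$ does not contain the neighbour of $v$ in $F_h$, if there is one.

If $F_h+vb$ is a forest, move $vb$ to $F_h$. Otherwise $F_h-v$ contains a path from $b$ to that neighbour. Some edge $f$ of this path has exactly one end in $B$. Both $F_l-vb+f$ and $F_h+vb-f$ are forests, and we make this exchange.

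In either case $\sum_j\max\{\deg_{F_j}(v)-2,0\}$ decreases, so the process terminates. Now pair the two edges at $v$ in each forest where $v$ has degree two. This splitting turns each $F_j$ into a forest on $V\setminus v$, and $q\le k+|\sigma|$. ∎

*Proof of theorem 1.* We first show that $Z_k$ is a polynomial. This is true for $Z_0=1$. Suppose it is true for $Z_k$, multiply (7) by $(2\pi)^{-p/2}e^{\sum_ew_e}$, and apply $\mathcal D$.

Differentiation under the integral is valid because the left side is a Laplace transform, finite for all positive $\theta$. Since $|K(b,w)|$ is affine in each $b_i$, the operator multiplies the integrand by $|K(b,w)|$. The left side therefore becomes $Z_{k+1}(w)$.

On the right, a monomial $w^m$ of $Z_k$ carries the factor $\prod_i\theta_i^{\deg_m(i)-2k-1}$. Lemma 2 applies with $\eta_i=2k-\deg_m(i)$. By induction,

$$Z_k(w)=\sum_{F_1,\dots,F_k}\ \prod_{j=1}^k\Bigg[w^{F_j}\prod_{T\in F_j}\Big\{1+\sum_{i\in T}\sum_{l<j}\big(2-\deg_{F_l}(i)\big)\Big\}\Bigg]. \tag{13}$$

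Define $\mu_k$ by

$$Z_k(w)=\sum_m\mu_k(m)\,w^m/m!. \tag{14}$$

By (13), the $\mu_k(m)$ are integers and vanish unless $m$ is a $k$-forest. The terms of (13) can have either sign, so positivity requires a separate argument.

Write $\partial_{ab}=\partial/\partial w_{ab}$ and $A_u=\sum u_au_b\partial_{ab}$, the sum being over unordered pairs of distinct vertices of $V\setminus v$. Taylor expansion in (6) gives, for $s>0$, the finite sum

$$Z_k^V(u,w')=\sum_{j\ge0}\frac{y_{k-j}(s)}{j!}\,A_u^j\,Z_k^{V\setminus v}(w'). \tag{15}$$

Replace $u$ by $\tau u$, with $\tau>0$. By (2), the terms with $j\le k$ are polynomials in $\tau$. A term with $j=k+l+1$, $l\ge0$, is a polynomial in $\tau$ multiplied by

$$\tau^{2j-2l-1}=\tau^{2k+1}.$$

Such terms do not contribute to the coefficient of $\tau^q$ when $q\le2k$. By (2) again, the part of $Z_k^V$ that is homogeneous of degree $q$ in $u$ is therefore

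$$\sum_{\max(0,q-k)\le j\le q/2}\frac{(2k-q)!}{(k-q+j)!\,2^{k-q+j}}\ \frac{s^{q-2j}}{(q-2j)!}\ \frac{A_u^j}{j!}\,Z_k^{V\setminus v}(w').$$

Differentiate once with respect to $u_a$ for each edge $va$ of $m$. Each factor $s$ must receive one derivative, and it yields one. Each factor $A_u$ must receive two derivatives. It yields $\partial_{ab}$ if these come from edges $va,vb$ with $a\ne b$, and zero otherwise.

Each splitting of size $j$ arises in $(q-2j)!\,j!$ ways. Applying the remaining derivatives specified by $m$, and setting $w'=0$, proves (12).

We can now prove (i) by induction on $p$. Given a $k$-forest $m$, choose a vertex of degree at most $2k$. All terms of (12) are non-negative by induction, and lemma 3 provides a positive one.

Finally, substitute (14) in (8) and use

$$\int_0^\infty\frac{w^j}{j!}\,e^{-w/z}\,dw=z^{j+1}.$$

This proves (ii). The same substitution in the integrand of (8), together with (i), proves (iii). ∎

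The vertex eliminated in this argument depends on the monomial, which is what avoids the negative powers of $s$ in (15). For $q=2k$, equation (12) has the form of the Martin recurrence, which Panzer & Yeats (2023) related to powers of the spanning tree polynomial.

For $k=1$, equation (13) gives $\mu_1(F)=1$ for every forest. We thus obtain the following special cases. The second is the choice of hyperparameters in Roverato's application.

**Corollary 1**

*For every graph $G$ and admissible $D$, with $\mathrm{Id}$ the identity matrix,*

$$I_G(1,D)=(2\pi)^{p/2}\prod_id_{ii}^{-1/2}\prod_{e\in E}\lambda_e^{-1},\qquad I_G(3,\mathrm{Id})=(2\pi)^{p/2}\,|\mathcal F_1(G)|. \tag{16}$$

*Example 1.* The chordless four-cycle has 15 forests, so $I_G(3,\mathrm{Id})=60\pi^2$. Now take $k=2$. On two vertices, multiplicities $0,1,2$ have coefficients $9,9,6$, and a path on three vertices has coefficient 27. By (12), the triangle has coefficient $2\cdot9+6=24$, and the four-cycle has coefficient $2\cdot27+24=78$.

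## 5. Computing the normalizing constant and sampling

Counting forests is #P-hard (Jaeger *et al.*, 1990), so (16) makes a polynomial-time exact algorithm for all graphs unlikely. We give one for graphs of bounded width. Costs are counted in arithmetic operations and square roots.

### 5.1. Local computation

**Theorem 2**

*Let $k,t\ge1$, and let $G$ be given with an ordering of width at most $t$. For any numbers $c_e(j)$, $e\in E$, $0\le j\le k$, the sum*

$$\sum_{m\in\mathcal F_k(G)}\mu_k(m)\prod_{e\in E}c_e(m_e) \tag{17}$$

*can be computed exactly in $p\,(k+1)^{O(t^2)}$ operations.*

*Proof.* By (14), the sum is $\{\prod_eQ_e\}Z_k^V(0)$, where $Q_e=\sum_jc_e(j)\partial_e^j$. Since $Z_k$ has degree at most $k$ in each variable, we may compute modulo all the operators $\partial_e^{k+1}$.

We maintain a representation of (17) as a product of differential operators applied to $Z_k^U$ at zero, where $U$ is the set of remaining vertices. Each factor is assigned to a complete subset of the current graph and involves only pairs in that subset.

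Let $v$ be the next vertex and $B$ its current set of neighbours. Multiply the factors whose subsets contain $v$. Their product has the form

$$\sum_{l\in\{0,\dots,k\}^B}\partial_u^l\,Q_l,$$

where $Q_l$ involves only pairs in $B$. If $B$ is empty, removing $v$ contributes the scalar $y_k(0)$.

Otherwise, Lagrange interpolation provides rational numbers $h_{l,u}$ such that

$$\partial_u^lf(0)=\sum_{u\in\{1,\dots,k+1\}^B}h_{l,u}f(u)$$

for every polynomial $f$ of degree at most $k$ in each variable. At these grid points $s>0$, so (15) applies, as a polynomial identity in $w'$. We may therefore remove $v$ and replace the product by

$$\sum_{l,u}h_{l,u}\,Q_l\sum_{j\le kt^2}\frac{y_{k-j}(s)}{j!}A_u^j .$$

Higher powers of $A_u$ vanish modulo the $\partial_e^{k+1}$. The new factor is assigned to $B$, which is now complete, and its Bessel coefficients are rational by (2).

Every operator has at most $(k+1)^{t(t+1)/2}$ coefficients. There are at most $|E|+p\le p(t+1)$ factors in all, and each is absorbed once. The bound follows. ∎

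Taking $c_e(j)=z_e^j$ evaluates (11), and taking $c_e(j)=w_e^j/j!$ evaluates $Z_k(w)$.

### 5.2. Direct sampler

Fix an ordering of $V$ and put $\Theta=\operatorname{diag}(d_{ii}^{1/2})$.

*Sampling procedure*

(1) Draw $m\in\mathcal F_k(G)$ with probability proportional to $\mu_k(m)z^m$.

(2) Draw independent gamma weights $w_e$, $e\in E$, with shapes $m_e+1$ and rates $1-r_e$. Set the other weights to zero.

(3) Eliminate the vertices in order. When $v$ is removed from the remaining set $U$, expand

$$Z_k^{U\setminus v}(w'+\tau uu^{\mathrm T})=\sum_jC_j\tau^j .$$

Choose $j$ with probability proportional to $C_jy_{k-j}(s)$, taking $j=0$ if $s=0$. Draw the pivot $x$ from $g_{k-j}(x,s)/y_{k-j}(s)$, and continue with weights $w'+uu^{\mathrm T}/x$.

(4) Form $\Phi$ as in section 2.2 and return $K=\Theta^{-1}\Phi^{\mathrm T}\Phi\,\Theta^{-1}$.

**Theorem 3**

*For every graph, every admissible $D$ and $\delta=2k+1$, the procedure returns an exact draw from (4). It uses $|E|$ gamma variates, $p$ generalized inverse Gaussian variates, and at most $|E|+p$ draws from finite distributions. For $k,t\ge1$ and an ordering of width at most $t$, the remaining cost is $p^2(k+1)^{O(t^2)}$. For $k=0$ it is $O(p^3)$ on every graph.*

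*Proof.* Steps (1) and (2) are theorem 1 (iii). The $C_j$ are non-negative by theorem 1 (i). By (6), step (3) draws each pivot from its conditional distribution given the weights and the earlier pivots.

The multiplicities in step (1) can be drawn successively. Their conditional probabilities are ratios of sums (17), with $c_e(j)$ set to zero for excluded values. At each elimination, the $C_j$ are found by interpolation from at most $kt^2+1$ values of $Z_k^{U\setminus v}$. The remaining graph still has width at most $t$, so theorem 2 gives the stated cost. For $k=0$ both mixtures have a single component. ∎

For $k=0$, step (3) uses the reciprocal inverse Gaussian conditional distributions studied by Letac & Wesołowski (2020). For $k=1$, the mixture in step (3) can be avoided on every graph by letting the forest choose the ordering.

Given a forest $F$, partition $V$ into blocks as follows. Start with $R=\emptyset$ and take the smallest vertex $v\notin R$. If $v$ is joined to $R$ in $F$, its block consists of the vertices on the path from $v$ to $R$, excluding the end in $R$. Otherwise its block is $\{v\}$. Call $v$ the *leader*, add the block to $R$, and repeat.

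**Proposition 2**

*Let $\delta=3$ and let $F$ be the forest drawn in step (1). Step (3) may be replaced by the following, at cost $O(p^3)$. Eliminate the blocks in reverse order of construction, taking the leader last within each block. Draw the pivot from $g_1(x,s)/(1+s)$ at a leader, and from $g_0(x,s)$ at every other vertex.*

*Proof.* See appendix B.

The weighted forest in step (1) can be sampled to any prescribed total variation accuracy in polynomial time (Anari *et al.*, 2021). The later steps introduce no further error.

## 6. Data distribution and application

Let $S$ be the matrix of sums of squares and products of $n$ independent observations from $N(0,K^{-1})$. Under (4), the posterior has hyperparameters $\delta+n$ and $D^*=D+S$. The matrix $D^*$ is admissible, since

$$d_{ij}+|S_{ij}|<(d_{ii}d_{jj})^{1/2}+(S_{ii}S_{jj})^{1/2}\le(d^*_{ii}d^*_{jj})^{1/2}\qquad(ij\in E). \tag{18}$$

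The marginal likelihood is

$$L(G)=(2\pi)^{-np/2}I_G(\delta+n,D^*)/I_G(\delta,D).$$

Theorem 1 gives it in finite form whenever $\delta$ is odd and $n$ is even. For $\delta=1$ the denominator factorizes over the edges, and we can also sum over graphs. Stars below indicate quantities computed from $D^*$.

**Theorem 4**

*Let $H$ be a graph given with an ordering of width at most $t$, where $t\ge1$, and let $D$ be admissible for $H$. Suppose that, a priori, each edge $e$ of $H$ belongs to $G$ independently with probability $\gamma_e$, and that $K$ given $G$ has density (4) with $\delta=1$. Let $n=2k\ge2$ and put*

$$C=(2\pi)^{-np/2}\prod_id_{ii}^{1/2}(d^*_{ii})^{-(n+1)/2}.$$

*Then*

$$L(G)=C\prod_{e\in E}\frac{\lambda_e}{\lambda_e^*}\sum_{m\in\mathcal F_k(G)}\mu_k(m)(z^*)^m. \tag{19}$$

*The evidence $\sum_G\Pr(G)L(G)$, the posterior probability of any specified graph, and the posterior probability of any specified edge can each be computed exactly in $p\,n^{O(t^2)}$ operations. An exact posterior draw of $(G,K)$ takes $p^2n^{O(t^2)}$ operations and random variates of the kinds used in theorem 3.*

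*Proof.* Equation (19) follows from (11) and (16). The coefficients $\mu_k(m)$ do not depend on $G$. Exchanging the sums over $G$ and $m$ shows that the evidence is $C$ times the sum (17) on $H$, with

$$c_e(j)=(1-\gamma_e)1_{\{j=0\}}+\gamma_e\frac{\lambda_e}{\lambda_e^*}(z_e^*)^j .$$

Omitting the first term for one edge restricts the sum to graphs containing that edge. Theorem 2 now gives the probabilities.

For a posterior draw, generate $m$ successively from these weights, as in theorem 3. Given $m$, include every edge with $m_e>0$. Include each other edge independently, with probability

$$\frac{\gamma_e\lambda_e}{(1-\gamma_e)\lambda_e^*+\gamma_e\lambda_e}.$$

Finally, draw $K$ given $G$ by theorem 3. ∎

For odd $n\ge3$ and admissible $S$, the same computations apply to the fractional score $I_G(n,S)/I_G(1,S/n)$, which is the analogue of the score of Carvalho & Scott (2009). Up to a factor free of $G$, it has the form (19) with $k=(n-1)/2$, $D^*=S$ and $\lambda_e/\lambda_e^*=1/n$.

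We close by relating (11) to the unrestricted model. Let $J_G(\delta,D)$ be the integral of the kernel in (4) over all of $M^+(G)$. The ratio $I_G/J_G$ is the probability of total positivity under Roverato's distribution.

**Corollary 2**

*Let $D$ be positive definite and $\delta=2k+1$.*

(i) *Let $K$ be Wishart with $f=p+2k$ degrees of freedom and scale $D^{-1}$, and let $R_D$ be the correlation matrix of $D$. Then*

$$\Pr(\kappa_{ij}\le0\text{ for all }i\ne j)=\frac{(2\pi)^{p/2}|R_D|^{f/2}}{2^{pf/2}\Gamma_p(f/2)}\sum_m\mu_k(m)\prod_{i<j}z_{ij}^{m_{ij}+1}.$$

(ii) *Fix $G$ and $D$. Suppose that the maximizer $\hat K$ of $\phi(K)=\log|K|-\operatorname{tr}(KD)$ on $M^+(G)$ has $\hat\kappa_e<0$ for all $e\in E$. Then there is $c=c(G,D)>0$ such that, as $k\to\infty$,*

$$J_G(\delta,D)=I_G(\delta,D)\{1+O(e^{-c\delta})\}.$$

*Proof.* For (i), divide (11) for the complete graph by the Wishart constant $2^{pf/2}\Gamma_p(f/2)|D|^{-f/2}$.

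For (ii), under the unrestricted law, $K/(\delta-2)$ has density proportional to $\exp\{(\delta-2)\phi/2\}$. A neighbourhood of $\hat K$ in $M^+(G)$ lies in $M^{\rm tp}(G)$. By strict concavity, there is $\epsilon>0$ such that $\phi\le\phi(\hat K)-2\epsilon$ outside this neighbourhood, while $\phi\ge\phi(\hat K)-\epsilon$ on a smaller one. Since $e^\phi$ is integrable, the complement of $M^{\rm tp}(G)$ has probability $O(e^{-\epsilon\delta/2})$. ∎

*Example 2.* For $p=2$ and $k=0$, part (i) gives $(1+r_{12})/2$. For $p=3$ and identity scale, it gives $1/(4\pi)$ with three degrees of freedom and $7/(24\pi)$ with five.

## 7. Discussion

Under total positivity and at odd shape, a finite formula and a direct sampler do not require decomposability. The reason is that elimination preserves non-negative weights, so the same Bessel polynomials apply at every step, whatever fill-in is created.

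The results have three limitations. They give no exact formula for $J_G$ or for even shapes. The algorithms are polynomial in $p$ and $n$ at fixed width, but their exponent grows quadratically with the width. Also, we do not claim the strong hyper-Markov property, since a sign constraint inside a separator links the parameters on its two sides.

Some finite formulae survive with other signs. Changing the signs of variables transfers every result to the corresponding sign pattern. More generally, draw $K^\circ$ from (4) with $\delta=1$, and obtain $K$ by giving its edge entries independent random signs. Then $K$ is positive definite, because $\xi^{\mathrm T}K\xi\ge|\xi|^{\mathrm T}K^\circ|\xi|$. This is a prior on the walk-summable models of Malioutov *et al.* (2006).

For even $n$ and fixed signs, the likelihood is a polynomial in $K^\circ$ times $\exp\{-\operatorname{tr}(K^\circ S')/2\}$, where $S'$ is $S$ with the corresponding signs changed. By (18), $D+S'$ is admissible. The marginal likelihood is therefore a finite sum of derivatives of the first formula in (16). We have not extended theorems 1–4 to this larger class.

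## References

Anari, N., Liu, K., Oveis Gharan, S., Vinzant, C. & Vuong, T.-D. (2021). Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests. In *Proc. 53rd ACM Symposium on Theory of Computing*, 408–420.

Atay-Kayis, A. & Massam, H. (2005). A Monte Carlo method for computing the marginal likelihood in nondecomposable Gaussian graphical models. *Biometrika* **92**, 317–335.

Bauerschmidt, R., Crawford, N., Helmuth, T. & Swan, A. (2021). Random spanning forests and hyperbolic symmetry. *Comm. Math. Phys.* **381**, 1223–1261.

Caracciolo, S., Jacobsen, J. L., Saleur, H., Sokal, A. D. & Sportiello, A. (2004). Fermionic field theory for trees and forests. *Phys. Rev. Lett.* **93**, 080601.

Carvalho, C. M. & Scott, J. G. (2009). Objective Bayesian model selection in Gaussian graphical models. *Biometrika* **96**, 497–512.

Chaiken, S. (1982). A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods* **3**, 319–329.

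Crawford, N. (2021). Supersymmetric hyperbolic σ-models and bounds on correlations in two dimensions. *J. Stat. Phys.* **184**, 32.

Dawid, A. P. & Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist.* **21**, 1272–1317.

Frank, A. & Szegő, L. (2003). Constructive characterizations for packing and covering with trees. *Discrete Appl. Math.* **131**, 347–371.

Gehrmann, M. & Tjelmeland, H. (2026). Sparsifying transform priors in Gaussian graphical models. arXiv:2601.08596.

Jaeger, F., Vertigan, D. L. & Welsh, D. J. A. (1990). On the computational complexity of the Jones and Tutte polynomials. *Math. Proc. Cambridge Philos. Soc.* **108**, 35–53.

Jones, B. & West, M. (2005). Covariance decomposition in undirected Gaussian graphical models. *Biometrika* **92**, 779–786.

Karlin, S. & Rinott, Y. (1983). M-matrices as covariance matrices of multinormal distributions. *Linear Algebra Appl.* **52/53**, 419–438.

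Lauritzen, S., Uhler, C. & Zwiernik, P. (2019). Maximum likelihood estimation in Gaussian models under total positivity. *Ann. Statist.* **47**, 1835–1863.

Letac, G. & Wesołowski, J. (2020). Multivariate reciprocal inverse Gaussian distributions from the Sabot–Tarrès–Zeng integral. *J. Multivariate Anal.* **175**, 104559.

Malioutov, D. M., Johnson, J. K. & Willsky, A. S. (2006). Walk-sums and belief propagation in Gaussian graphical models. *J. Mach. Learn. Res.* **7**, 2031–2064.

Meilă, M. & Jaakkola, T. (2006). Tractable Bayesian learning of tree belief networks. *Statist. Comput.* **16**, 77–92.

Mohammadi, R., Massam, H. & Letac, G. (2023). Accelerating Bayesian structure learning in sparse Gaussian graphical models. *J. Amer. Statist. Assoc.* **118**, 1345–1358.

Olver, F. W. J., Lozier, D. W., Boisvert, R. F. & Clark, C. W. (eds) (2010). *NIST handbook of mathematical functions.* Cambridge University Press.

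Panzer, E. & Yeats, K. (2023). Feynman symmetries of the Martin and $c_2$ invariants of regular graphs. arXiv:2304.05299.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**, 335–343.

Roverato, A. (2002). Hyper inverse Wishart distribution for non-decomposable graphs and its application to Bayesian inference for Gaussian graphical models. *Scand. J. Statist.* **29**, 391–411.

Sabot, C., Tarrès, P. & Zeng, X. (2017). The vertex reinforced jump process and a random Schrödinger operator on finite graphs. *Ann. Probab.* **45**, 3967–3986.

Slawski, M. & Hein, M. (2015). Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. *Linear Algebra Appl.* **473**, 145–179.

Uhler, C., Lenkoski, A. & Richards, D. (2018). Exact formulas for the normalizing constants of Wishart distributions for graphical models. *Ann. Statist.* **46**, 90–118.

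Wong, C., Moffa, G. & Kuipers, J. (2025). On a conjecture of Roverato regarding G-Wishart normalising constants. arXiv:2503.13046.

## Appendix

### A. Proof of lemma 2

Put $\theta_i=1-\epsilon_i$ and $\beta_i=1+\eta_i+\sum_{j\ne i}w_{ij}$. The operator $\mathcal D$ differentiates at most once in each variable. Modulo the squares $\epsilon_i^2$, the function to which it is applied equals

$$\exp\Big(\sum_i\beta_i\epsilon_i\Big)\prod_{i<j}(1-w_{ij}\epsilon_i\epsilon_j).$$

The required value is therefore

$$\sum_N(-1)^{|N|}w^N\Big(\prod_{i\in V(N)}\frac{\partial}{\partial\beta_i}\Big)|K(\beta,w)|, \tag{20}$$

where $N$ runs over matchings and $V(N)$ is the set of matched vertices.

The matrix $K(\beta,w)$ is the weighted Laplacian plus $\operatorname{diag}(1+\eta_i)$. The matrix-forest theorem (Chaiken, 1982) gives

$$|K(\beta,w)|=\sum_{F'}w^{F'}\prod_{T\in F'}\sum_{i\in T}(1+\eta_i).$$

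After the differentiation in (20), only forests $F'$ with at most one matched vertex in each tree remain. A tree containing a matched vertex has factor one.

The map $(F',N)\mapsto F'\cup N$, with the edges of $N$ marked, is a bijection onto the forests having at most one marked edge in each tree. A tree $T$ has $|T|-1$ edges that can be marked, and each choice contributes $-1$. Its total factor is thus

$$\sum_{i\in T}(1+\eta_i)-(|T|-1)=1+\sum_{i\in T}\eta_i .$$

This proves the lemma. ∎

### B. Proof of proposition 2

Fix $w$. After steps (1) and (2), the conditional probability of $F$ given $w$ is $w^F/Z_1(w)$.

Let $\rho$ be the probability distribution of $b$ defined by (5) with $\alpha=0$, and let $\rho_U$ be its marginal on $U\subseteq V$. The required conditional law of $b$ is $|K|\rho/Z_1(w)$. If $\nu_F$ denotes the law generated by the proposed elimination, we must show that

$$|K|\rho=\sum_Fw^F\nu_F. \tag{21}$$

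Write $K_U$ for the principal submatrix on $U$, with $|K_\emptyset|=1$. Take $v\notin U$ and put $R=V\setminus(U\cup v)$. Eliminate first $U$ and then $v$. By (6) and $Z_0=1$, the pivot $x=|K_{U\cup v}|/|K_U|$ has, under $\rho$, conditional density $g_0(x,s)$ given $b_U$, where

$$s=\sum_{j\in R}\big(w_{vj}+w_{vU}K_U^{-1}w_{Uj}\big).$$

The path expansion of a cofactor (Jones & West, 2005) states that

$$|K_U|\,(K_U^{-1})_{ab}=\sum_Pw^P|K_{U\setminus P}|,$$

where $P$ runs over the simple paths from $a$ to $b$ in $U$. It follows that

$$(1+s)|K_U|=\sum_Pw^P|K_{U\setminus P}|,$$

where now $P$ is either the trivial path $\{v\}$ or a simple path from $v$ to $R$ with interior in $U$. Since $xg_0=g_1$,

$$|K_{U\cup v}|\,\rho_{U\cup v}(db_U,dx)=\sum_Pw^P\,|K_{U\setminus P}|\,\rho_U(db_U)\,\frac{g_1(x,s)}{1+s}\,dx. \tag{22}$$

In the term indexed by $P$, the measure $|K_{U\setminus P}|\rho_U$ is obtained from $|K_{U\setminus P}|\rho_{U\setminus P}$ by drawing the pivots of $U\cap P$ successively from $g_0$. We can therefore apply (22) again to $U\setminus P$. Start from $V$, and at each stage take $v$ to be the smallest remaining vertex.

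Each resulting sequence of paths builds a forest: a trivial path starts a new tree, and any other path attaches to an existing tree at a single vertex. Conversely, the block construction of section 5.2 recovers the sequence from its forest. The weight of the sequence is $w^F$, and its associated probability distribution is $\nu_F$. This proves (21). ∎
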